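\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\es}{\emptyset}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Reward allocations and cooperation processes]{When reward allocations determine the cooperation process on a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Lim's allocation scheme, a Markov chain on a finite connected graph starts at the null cooperation, and a player's reward at a state is the expected path integral of her contribution until that state is reached. If the chain is reversible, the rewards solve a weighted Poisson's equation. We ask what the allocation, given for all contributions and all states, reveals about the chain. We allow every chain whose possible moves are exactly the edges, in both directions, on a graph with at least three states.

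We prove that the allocation always determines the chain if and only if the graph is 2-connected and is neither a cycle nor one particular rooted graph on four states. We also prove an exact converse of Lim's theorem: an allocation that solves a weighted Poisson's equation comes only from reversible chains, unless the graph is a cycle joined to the initial state by a possibly trivial path.

For coalition games with at least three players, any given chain is determined by the rewards in three generic games. A reversible chain is determined by two generic games, and never by one.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\Xi$ be a finite set of at least three cooperation states, one of which is the null cooperation $\es$, and put $\Xi_0=\Xi\setminus\{\es\}$. Let $G=(\Xi,E)$ be a connected simple graph, with an orientation fixed for each edge. We write $S\sim U$ for adjacent states. A \emph{game} is a function $v:\Xi\to\R$ with $v(\es)=0$. A \emph{contribution measure} is a function $f$ on ordered pairs of adjacent states with $f(U,S)=-f(S,U)$. Contribution measures form the space $\ell^2(E)$, with $\langle f,g\rangle=\sum_{(S,U)\in E}f(S,U)g(S,U)$. The gradient and its adjoint, which we call the divergence, are
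\[
\dd u(S,U)=u(U)-u(S),\qquad \dd^*f(S)=\sum_{U\sim S}f(U,S).
\]
Given a positive symmetric edge weight $\la$, the \emph{component game} $H^\la_f$ of a player with contribution $f$ is the unique game $u$ that solves Poisson's equation
\begin{equation}\label{poisson}
\dd^*(\la\,\dd u)=\dd^*(\la f).
\end{equation}

The basic example is the hypercube, where $\Xi=2^{[N]}$ with $[N]=\{1,\dots,N\}$, and the edges are the pairs $(S,S\cup\{i\})$ with $i\notin S$. In a game $v$, player $i$ has the contribution $\dd_iv$, which equals $\dd v$ on the edges where $i$ joins or leaves and vanishes elsewhere. Stern and Tettenhorst \cite{ST} introduced the component games $H^\la_{\dd_iv}$ and showed that, for $\la\equiv1$, their values at $[N]$ form the Shapley value \cite{Shapley} of $v$.

Lim \cite{LimAx,Lim} gave the component games a dynamic meaning. Let $\cM(G)$ be the set of stochastic matrices $p$ on $\Xi$ such that $p_{S,U}>0$ if and only if $S\sim U$. We call its elements \emph{cooperation processes}. Run the chain $(X_t)$ with matrix $p$ from $X_0=\es$, let $\tau_T=\min\{t\ge0:X_t=T\}$, and set
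\begin{equation}\label{value}
V^p_f(T)=\E\sum_{t=1}^{\tau_T}f(X_{t-1},X_t).
\end{equation}
The linear map $V^p:f\mapsto V^p_f$ is the \emph{allocation} of $p$. Each weight $\la$ has a canonical process $p^\la_{S,U}=\la(S,U)/\sum_{W\sim S}\la(S,W)$, and the canonical processes are exactly the reversible ones.

\begin{theorem}[Lim {\cite[Theorem 2.4]{Lim}}]\label{lim}
$V^{p^\la}=H^\la$ for every weight $\la$.
\end{theorem}

The later paper \cite{LimNet} extends this to multigraphs, again assuming reversibility. The definition \eqref{value}, however, makes sense for every process, and there is no evident reason why cooperation should evolve reversibly. Let us say that $V^p$ is \emph{of Hodge type} if $V^p=H^\la$ for some weight $\la$. Can an irreversible process have an allocation of Hodge type? More generally, \emph{can two different processes pay the same expected rewards?}

An allocation appears to forget a great deal. A step followed by its reverse contributes nothing to \eqref{value}, so neither elapsed time nor numbers of visits are recorded. On a tree, for instance, all processes have the same allocation. Moreover, no round trip is observed. If we could also start the chain at $T$, the expected integral over the trip $\es\to T\to\es$ would be a positive multiple of the stationary mean of $f$, and reversibility could be read off at once.

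The first goal of this paper is to answer both questions on every graph. Recall that $G$ is \emph{2-connected} if it stays connected when any one state is removed. Two kinds of rooted graphs turn out to be exceptional.
\begin{itemize}
\item A \emph{lasso} is a cycle together with a path that starts at $\es$ and meets the cycle only at its last state. The path may have length zero, so a cycle is a lasso.
\item The \emph{diamond} is a path on three states, all of which are joined to a fourth state $\es$.
\end{itemize}
Theorem \ref{main1} shows that $p\mapsto V^p$ is injective if and only if $G$ is 2-connected and is neither a cycle nor the diamond. Theorem \ref{main2} shows that, unless $G$ is a lasso, $V^p$ is of Hodge type only when $p$ is reversible. On a lasso every allocation is of Hodge type. In particular, the simple random walk is the only process on the hypercube that yields the unweighted component games of \cite{ST} if $N\ge3$, but not if $N=2$.

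The second goal is to find how many games have to be observed. The games on the hypercube form a space of dimension $2^N-1$. Nevertheless, Theorem \ref{main3} shows that for $N\ge3$ any given process is singled out in $\cM(G)$ by the players' rewards, at all coalitions, in three generic games. For a reversible process the exact number is two.

The closest inverse problem we know is that of Knox and Moradifam \cite{KM}. They construct conductances, and hence reversible walks, with prescribed expected net numbers of edge crossings, and they describe the non-uniqueness left by one measurement. Other work starts from data that involve time: mean occupation times in Cooper \cite{Cooper}, mean first passage times in Neumann and Sze \cite{NS}, and the law of the occupation times in Pemmasani \cite{Pem}. We know of no earlier uniqueness theorem for irreversible chains from the data \eqref{value}. Our proofs use two known tools. One is the interpretation of net crossings as a current, for which see Doyle and Snell \cite{DS} and, without reversibility, Bal\'azs and Folly \cite{BF}. The other is the Aldous--Broder theorem \cite{Aldous,Broder}, in the irreversible form due to Hu, Lyons and Tang \cite{HLT} and Fredes and Marckert \cite{FM}.

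Section \ref{ident} proves the two classification theorems. Section \ref{few} treats identification from a few games. Section \ref{examples} computes the exceptional cases that arise with two players and returns to the revenue problem of \cite{Lim}.

\section{Mean currents, first-entrance trees, and identification of the process}\label{ident}

Throughout, a prime marks the objects attached to a second process $p'$.

\subsection{The allocation as a family of currents}
The facts in this subsection are standard; compare \cite[Section 3.4]{BF}. For $\ga\in\R^\Xi$ define $\Phi_p\ga\in\ell^2(E)$ by
\[
\Phi_p\ga(S,U)=\ga(S)p_{S,U}-\ga(U)p_{U,S}.
\]
For $T\in\Xi_0$ let $g_T(S)$ be the expected number of times $t<\tau_T$ with $X_t=S$. Then $g_T(T)=0$, and $g_T(S)>0$ whenever some path from $\es$ to $S$ avoids $T$. The \emph{mean current} is $J_T=\Phi_pg_T$. By the Markov property,
\begin{equation}\label{current}
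V_f^p(T)=\sum_Sg_T(S)\sum_{U\sim S}p_{S,U}f(S,U)=\langle f,J_T\rangle .
\end{equation}
Hence $V^p=V^{p'}$ if and only if $J_T=J'_T$ for all $T\in\Xi_0$. The path integral of a gradient telescopes, so $V^p_{\dd u}(T)=u(T)-u(\es)$. Equivalently,
\begin{equation}\label{divJ}
\dd^*J_T=\one_T-\one_\es .
\end{equation}
It follows that the vectors $g_T$, $T\in\Xi_0$, are linearly independent.

Let $\pi$ be the stationary distribution of $p$, and put
\[
m(S,U)=\pi_Sp_{S,U},\qquad q_{U,S}=m(S,U)/\pi_U .
\]
Thus $q\in\cM(G)$ is the time reversal of $p$, and $p$ is reversible if and only if $\Phi_p\pi=0$. For every function $u$,
\begin{equation}\label{harm}
\dd^*\Phi_p(\pi u)=\pi\,(qu-u).
\end{equation}
We call $u$ \emph{$q$-harmonic} at $S$ if $qu(S)=u(S)$. By the maximum principle, a function that is $q$-harmonic on a proper subset $C$ of $\Xi$ is determined on $C$ by its values at the outside neighbors of $C$.

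Let $h_T(S)$ be the probability that the $q$-chain started at $S$ reaches $\es$ before $T$. By \eqref{divJ} and \eqref{harm}, $g_T/\pi$ is $q$-harmonic off $\{\es,T\}$. It vanishes at $T$, so it is a multiple of $h_T$. Evaluating \eqref{harm} at $T$ shows that the factor is $1/(\pi_T\,qh_T(T))$. Therefore
\begin{equation}\label{linear}
\pi_T\,qh_T(T)\,J_T(S,U)=h_T(S)\,\pi_Uq_{U,S}-h_T(U)\,\pi_Sq_{S,U}.
\end{equation}
Note that $h_T$ does not depend on the row $q_{\es,\cdot}$. If $G$ is 2-connected, then $h_T(S)>0$ for all $S\ne T$.

\subsection{Two processes with the same allocation}
For a spanning tree $\sigma$ of $G$ and $T\in\Xi_0$, let $\sigma(T)$ be the neighbor of $T$ on the path in $\sigma$ from $T$ to $\es$. The \emph{first-entrance tree} of the chain is the random spanning tree with $\sigma(T)=X_{\tau_T-1}$. By \cite{HLT} and \cite[Theorem 3]{FM}, for every $p\in\cM(G)$ its law is
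\begin{equation}\label{AB}
\nu(\sigma)=\frac1{Z(q)}\prod_{T\in\Xi_0}q_{T,\sigma(T)},
\end{equation}
where $Z(q)$ is the normalizing constant. The allocation contains the edge marginals of this tree, and this recovers all rows of $q$ but one.

\begin{lemma}\label{rows}
If $G$ is 2-connected and $V^p=V^{p'}$, then $q_{T,\cdot}=q'_{T,\cdot}$ for all $T\in\Xi_0$.
\end{lemma}

\begin{proof}
Let $S\sim T$. Since $g_T(T)=0$, we have
\[
J_T(S,T)=g_T(S)p_{S,T}=\PP(X_{\tau_T-1}=S)=\nu\{\sigma:\sigma(T)=S\}.
\]
So each $\sigma(T)$ has the same law under $\nu$ and $\nu'$. We now use the usual argument that a member of an exponential family is determined by its mean parameters \cite{WJ}. By \eqref{AB}, $\log(\nu'(\sigma)/\nu(\sigma))$ is a constant plus a sum of functions of the individual variables $\sigma(T)$. It thus has the same mean under both laws:
\[
\sum_\sigma\big(\nu'(\sigma)-\nu(\sigma)\big)\log\frac{\nu'(\sigma)}{\nu(\sigma)}=0.
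\]
A term of this sum is positive unless $\nu'(\sigma)=\nu(\sigma)$. Hence $\nu=\nu'$.

Fix $T\in\Xi_0$ and a spanning tree of the connected graph $G-T$. For $S\sim T$, let $\sigma_S$ be obtained from this tree by attaching $T$ to $S$ as a leaf. By \eqref{AB}, $q_{T,S}=\nu(\sigma_S)/\sum_{U\sim T}\nu(\sigma_U)$. The same formula holds for $q'$.
\end{proof}

The tree carries no information about the remaining row. To recover it we use the currents on edges away from the target.

\begin{lemma}\label{ratio}
Let $G$ be 2-connected, $V^p=V^{p'}$ and $p\neq p'$. Then $r=\pi'/\pi$ is not constant on $\Xi_0$, and
\begin{equation}\label{star}
\big(r(U)-r(T)\big)m(S,U)h_T(S)=\big(r(S)-r(T)\big)m(U,S)h_T(U)
\end{equation}
for all distinct $S,U,T\in\Xi_0$ with $S\sim U$.
\end{lemma}

\begin{proof}
By Lemma \ref{rows}, $h'_T=h_T$ and $q'h'_T(T)=qh_T(T)$. So \eqref{linear} for $p'$ reads
\[
r(T)\,\pi_T\,qh_T(T)J_T(S,U)=r(U)h_T(S)m(S,U)-r(S)h_T(U)m(U,S).
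\]
Subtracting $r(T)$ times \eqref{linear} gives \eqref{star}.

For $S,U\in\Xi_0$ we have $p_{S,U}=\pi_Uq_{U,S}/\pi_S$. The entry $p_{S,\es}$ is then fixed by the row sum, and the row $p_{\es,\cdot}$ is proportional to $(\pi_Uq_{U,\es})_{U\in\Xi_0}$. Thus $p$ is determined by the rows of $q$ indexed by $\Xi_0$, together with $\pi|_{\Xi_0}$ up to a factor. A constant $r$ would therefore give $p=p'$.
\end{proof}

The system \eqref{star} rarely has a nonconstant solution.

\begin{lemma}\label{rigid}
Let $G$ be 2-connected and $p\in\cM(G)$. Suppose that \eqref{star} has a nonconstant solution $r:\Xi_0\to\R$. Then either $G$ is a cycle, or $G$ is the diamond and $p$ is irreversible.
\end{lemma}

\begin{proof}
\emph{Step 1: $G-\es$ is a path.} Call an edge $SU$ of the connected graph $G-\es$ \emph{strict} if $r(S)\ne r(U)$. There is at least one strict edge. By \eqref{star}, the numbers $r(S)-r(T)$ and $r(U)-r(T)$ are both positive, both negative or both zero. So if $SU$ is strict, no third state of $\Xi_0$ has its value in the closed interval between $r(S)$ and $r(U)$. In particular each of these two values is taken only once, and all edges of $G-\es$ at $S$ or $U$ are strict.

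By connectedness all edges of $G-\es$ are strict. Hence $r$ is injective, and edges join only states with consecutive values. Thus $G-\es$ is a path, which we label $1,\dots,n$ in order. As $G$ is 2-connected, $\es$ is adjacent to $1$ and to $n$. If $n=2$, then $G$ is a cycle.

Put $\kappa_k=m(k,k+1)/m(k+1,k)$ for $1\le k<n$. Then \eqref{star} becomes
\begin{equation}\label{pathstar}
\frac{r(T)-r(k)}{r(T)-r(k+1)}=\kappa_k\frac{h_T(k)}{h_T(k+1)},\qquad T\notin\{k,k+1\}.
\end{equation}

\emph{Step 2: if $n\ge4$, then $G$ is a cycle.} Let $\varphi=1-h_n$ and $\psi=1-h_1$. These functions are positive on $\{1,\dots,n\}$. For $k\le T$, a walk from $k$ to $n$ that avoids $\es$ must pass through $T$. The strong Markov property, with the symmetric argument for $\psi$, gives
\[
h_T(k)=1-\frac{\varphi(k)}{\varphi(T)}\quad(k\le T),\qquad
h_T(k)=1-\frac{\psi(k)}{\psi(T)}\quad(k\ge T).
\]
Since $h_T(k)>0$ for $k\ne T$, the function $\varphi$ is strictly increasing and $\psi$ is strictly decreasing.

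For $w\in\{r,\varphi,\psi\}$ consider the M\"obius transformation
\[
M_k^w(z)=\frac{z-w(k)}{z-w(k+1)}
\]
of $\R\cup\{\infty\}$, and define
\[
A_k=(M_k^r)^{-1}\circ(\kappa_kM_k^\varphi),\qquad B_k=(M_k^r)^{-1}\circ(\kappa_kM_k^\psi).
\]
Since $M_k^w(\infty)=1$, we have $A_k(\infty)=B_k(\infty)$. Moreover
\[
r=A_k\circ\varphi\ \text{ on }\{k,\dots,n\},\qquad r=B_k\circ\psi\ \text{ on }\{1,\dots,k+1\}.
\]
Indeed, at $k$ and $k+1$ these identities hold by construction, and at the other states they restate \eqref{pathstar}.

A M\"obius transformation is determined by its values at three points. The maps $A_1$ and $A_2$ agree at $\varphi(2),\varphi(3),\varphi(4)$, so $A_1=A_2$. The maps $B_2$ and $B_{n-1}$ agree at $\psi(1),\psi(2),\psi(3)$, so $B_2=B_{n-1}$. Consequently $\psi=B_2^{-1}\circ A_2\circ\varphi$ on all of $\{1,\dots,n\}$. The map $B_2^{-1}\circ A_2$ fixes $\infty$, so it is affine, and
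\[
\psi+\beta\varphi=\alpha\quad\text{on }\{1,\dots,n\}
\]
for some constants $\alpha,\beta$. Monotonicity gives $\beta>0$, and then positivity gives $\alpha>0$.

The function $\psi+\beta\varphi$ vanishes at $\es$ and is $q$-harmonic at each $k$ with $1<k<n$. For such $k$ we obtain $\alpha=(1-q_{k,\es})\alpha$, so $k$ is not adjacent to $\es$. Hence $G$ is a cycle.

\emph{Step 3: the case $n=3$.} If $G$ is not a cycle, then $2\sim\es$ and $G$ is the diamond. Suppose that $p$ is reversible, so that $\kappa_1=\kappa_2=1$. By \eqref{pathstar},
\[
\frac{h_3(2)}{h_3(1)}+\frac{h_1(2)}{h_1(3)}=\frac{r(3)-r(2)}{r(3)-r(1)}+\frac{r(2)-r(1)}{r(3)-r(1)}=1.
\]
But $h_3(2)=q_{2,\es}+q_{2,1}h_3(1)\ge(q_{2,\es}+q_{2,1})h_3(1)$, and likewise $h_1(2)\ge(q_{2,\es}+q_{2,3})h_1(3)$. So the left side is at least $1+q_{2,\es}>1$, a contradiction.
\end{proof}

The cycle is a true exception.

\begin{lemma}\label{cycle}
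If $G$ is a cycle, then $V^p$ is of Hodge type for every $p\in\cM(G)$.
\end{lemma}

\begin{proof}
Label the states cyclically by $\Z/(n+1)\Z$, with $\es=0$. A divergence-free element of $\ell^2(E)$ is constant around the cycle. So by \eqref{divJ}, $J_T$ is determined by the single number $a_T=J_T(T+1,T)$, the probability that $T$ is first entered from $T+1$.

Lift the chain to $\Z$, starting at $0$. For $1\le T\le n$, $a_T$ is the probability of the event that the lift reaches $T-n-1$ before $T$. These events increase with $T$. The increase from $T$ to $T+1\le n$ has positive probability, since the lift may go straight to $T$ and then straight to $T-n$. Hence
\[
0=:a_0<a_1<\dots<a_n<a_{n+1}:=1.
\]
Put $\la(k,k+1)=1/(a_{k+1}-a_k)$ for $0\le k\le n$. By the gambler's ruin formula, the corresponding probability for $p^\la$ is
\[
\frac{\sum_{k=0}^{T-1}\la(k,k+1)^{-1}}{\sum_{k=0}^{n}\la(k,k+1)^{-1}}=a_T .
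\]
Thus $V^p=V^{p^\la}=H^\la$.
\end{proof}

\subsection{The identification theorem and the converse of Lim's theorem}
We can now say exactly when the rewards determine the process.

\begin{theorem}\label{main1}
The map $p\mapsto V^p$ is injective on $\cM(G)$ if and only if $G$ is 2-connected and is neither a cycle nor the diamond. Moreover, on every 2-connected graph other than a cycle, $V^p=H^\la$ implies $p=p^\la$.
\end{theorem}

No genericity is assumed here. The theorem covers, for example, every process on every 3-connected graph. The position of $\es$ matters in only one case: if the underlying graph of the diamond is rooted at a state of degree two, the map is injective.

\begin{proof}[Proof of Theorem \ref{main1}]
Sufficiency follows from Lemmas \ref{ratio} and \ref{rigid}. So does the last assertion, when these lemmas are applied with the reversible process $p^\la$ as the first process of the pair.

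We turn to necessity. A cycle carries irreversible processes, and by Lemma \ref{cycle} each of them shares its allocation with a reversible one. For the diamond, Example \ref{diamond} gives a one-parameter family of processes with a common allocation.

Finally, suppose that $G-S$ is disconnected. Let $C$ be one of its components, and let $E_C$ be the set of edges with an endpoint in $C$. Let $\la\equiv1$, and let $\la'$ equal $2$ on $E_C$ and $1$ elsewhere. Then $p^\la$ and $p^{\la'}$ differ in the row $S$. For any $f$, the residual $\rho=f-\dd H^\la_f$ is divergence-free. Its restriction to $E_C$ has zero divergence at every state other than $S$, and hence also at $S$, because a divergence sums to zero. So $\dd^*(\la'\rho)=0$, which means $H_f^{\la'}=H_f^\la$. By Theorem \ref{lim}, the two processes have the same allocation.
\end{proof}

On a graph that is not 2-connected, the allocation need not determine the process. Except on a lasso, it still detects reversibility.

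\begin{theorem}\label{main2}
If $G$ is not a lasso, then $V^p$ is of Hodge type if and only if $p$ is reversible. If $G$ is a lasso, then $V^p$ is of Hodge type for every $p\in\cM(G)$.
\end{theorem}

\begin{proof}
Reversible processes have allocations of Hodge type by Theorem \ref{lim}. On a tree every process is reversible, because $\Phi_p\pi$ is divergence-free. So assume that $G$ contains a cycle.

Suppose first that $\es$ has only one neighbor $O$. Take $O$ as the initial state of $G-\es$, and let $\bar p\in\cM(G-\es)$ be obtained by deleting the move $O\to\es$ and renormalizing the row $O$. If we erase the first step and all round trips $O\to\es\to O$ from the $p$-chain, we get the $\bar p$-chain. The round trips contribute nothing to the path integral, so
\[
V^p_f(T)=f(\es,O)+V_f^{\bar p}(T),\qquad T\in\Xi_0.
\]
If $p=p^\la$, then $\bar p$ is the canonical process of the restriction of $\la$. Conversely, if $\bar p$ is canonical, then so is $p$, for a suitable weight on the edge $\es O$. Hence $p$ is reversible if and only if $\bar p$ is, and $V^p$ is of Hodge type if and only if $V^{\bar p}$ is. Also $G$ is a lasso if and only if $G-\es$, rooted at $O$, is one.

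Repeating this reduction, we may assume that $\es$ has at least two neighbors. A lasso is now a cycle, and Lemma \ref{cycle} applies. The other 2-connected graphs are covered by Theorem \ref{main1}. It remains to treat the case in which $G-S$ is disconnected for some $S$. Let $V^p=V^{p'}$ with $p'$ reversible, and let $C$ be any component of $G-S$. It suffices to show that $\Phi_p\pi=0$ on the set $E_C$ of edges meeting $C$, since these sets cover $E$. We choose $\ga$ as follows.
\begin{itemize}
\item If $\es\in C$, take $T$ in another component, and let $\ga=g_T-g_S$.
\item If $\es=S$, take $T$ in another component, and let $\ga=g_T$.
\item If $\es\notin C\cup\{S\}$, fix a shortest path from $\es$ to $S$. It contains only one neighbor of $\es$. Take another neighbor $T$, and let $\ga=g_T$. Here $T\neq S$, and $T$ lies in the component of $\es$, so $T\notin C$.
\end{itemize}
In each case $S$ can be reached from $\es$ without visiting $T$, so $\ga(S)=g_T(S)>0$. In each case, too, $\Phi_p\ga$ has zero divergence on $C$, by \eqref{divJ}. By \eqref{harm}, $\ga/\pi$ is $q$-harmonic on $C$. The only outside neighbor of $C$ is $S$, so $\ga/\pi$ is constant on $C\cup\{S\}$. The same holds for $\ga'/\pi'$, where $\ga'$ is given by the same formula for $p'$. The two processes have equal currents, so on $E_C$
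\[
\frac{\ga(S)}{\pi_S}\,\Phi_p\pi=\Phi_p\ga=\Phi_{p'}\ga'=\frac{\ga'(S)}{\pi'_S}\,\Phi_{p'}\pi'=0 .
\]
Hence $\Phi_p\pi=0$ on $E_C$, as required.
\end{proof}

\begin{remark}
When $p\mapsto V^p$ is injective, the proof gives a way to invert it. The rows $q_{T,\cdot}$, $T\in\Xi_0$, are the unique positive probability vectors that maximize
\[
\sum_{T\in\Xi_0}\sum_{S\sim T}J_T(S,T)\log\tilde q_{T,S}-\log Z(\tilde q),
\]
since this expression equals $\sum_\sigma\nu(\sigma)\log\tilde\nu(\sigma)$. It is concave in the variables $\log\tilde q_{T,S}$, and $Z(\tilde q)$ is a determinant by the matrix-tree theorem. Once these rows are known, \eqref{linear} for distinct $S,U,T\in\Xi_0$ is a homogeneous linear system for $\pi|_{\Xi_0}$. By Lemma \ref{rigid}, its solution is unique up to a factor.
\end{remark}

\section{Identification from two or three coalition games}\label{few}

So far we have assumed that the rewards are known for every contribution measure. We say that a set $F\subseteq\ell^2(E)$ \emph{identifies} $p$ if the only $p'\in\cM(G)$ with $V_f^{p'}=V_f^p$ for all $f\in F$ is $p'=p$. On the hypercube, games $v^1,\dots,v^k$ \emph{identify} $p$ if the set $\{\dd_iv^j:i\in[N],\,j\le k\}$ does. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial. Below, this polynomial may depend on $p$, while the competitor $p'$ is arbitrary and may be chosen after the games.

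Fix $p$, and define a linear map on $\ell^2(E)$ by
\begin{equation}\label{Pi}
\Pi\theta=\theta-\sum_{T\in\Xi_0}\dd^*\theta(T)\,J_T .
\end{equation}
By \eqref{divJ}, $\Pi\theta$ is divergence-free, and $\Pi J'_T=J'_T-J_T$ for every process $p'$. For distinct states $S,U$ let
\[
L_{S,U}=\{\Pi\theta:\ \theta\text{ is supported on the edges at $S$ or $U$}\}.
\]
We say that $F$ \emph{separates} a subspace if no nonzero element of that subspace is orthogonal to all of $F$. The next lemma shows that it is enough to separate these small subspaces one at a time.

\begin{lemma}\label{stars}
Suppose that $F$ separates $L_{S,U}$ for all $S\ne U$. If $V_f^{p'}=V^p_f$ for all $f\in F$, then $V^{p'}=V^p$.
\end{lemma}

\begin{proof}
The independent vectors $g'_T$, $T\in\Xi_0$, span a hyperplane $K$ of $\R^\Xi$. By hypothesis and \eqref{current}, $\Pi\Phi_{p'}g'_T=J'_T-J_T$ is orthogonal to $F$. So $\Pi\Phi_{p'}\ga$ is orthogonal to $F$ for all $\ga\in K$.

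Let $b$ be a normal vector of $K$, and fix $S$ with $b(S)\ne0$. The vectors $\ga_U=b(S)\one_U-b(U)\one_S$, $U\ne S$, span $K$. Since $\Phi_{p'}\ga_U$ is supported on the edges at $S$ or $U$, we have $\Pi\Phi_{p'}\ga_U\in L_{S,U}$, and separation gives $\Pi\Phi_{p'}\ga_U=0$. So $\Pi\Phi_{p'}$ vanishes on $K$, and $J'_T=J_T$ for all $T$.
\end{proof}

\begin{theorem}\label{main3}
Let $G$ be the hypercube with $N\ge3$, and let $p\in\cM(G)$.
\begin{enumerate}
\item[(i)] A generic triple of games identifies $p$.
\item[(ii)] If $p$ is reversible, a generic pair of games identifies $p$.
\item[(iii)] If $p$ is reversible, no single game identifies $p$. In fact, for every game $v$ there are irreversible processes $p'$, arbitrarily close to $p$, with $V^{p'}_{\dd_iv}=V^p_{\dd_iv}$ for all $i\in[N]$.
\end{enumerate}
\end{theorem}

Thus the component games of one game are always compatible with irreversible coalition formation. Those of two generic games force the process to be the canonical one, however many players there are beyond two.

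\begin{proof}[Proof of Theorem \ref{main3}]
(i) and (ii). Fix $S\ne U$. The measures $\dd_iv^j$ separate $L_{S,U}$ exactly when a certain matrix, with entries linear in the games, has full column rank. If this holds for one choice of games, then some maximal minor is a nonzero polynomial, so it holds generically. There are finitely many pairs $S,U$. By Lemma \ref{stars} and Theorem \ref{main1}, it therefore suffices to find three games that separate the given $L_{S,U}$, and two if $p$ is reversible. These games may depend on $S$ and $U$.

For $W\in\Xi$ let $e_W$ be the game $\one_W-\one_W(\es)$. Then
\[
\langle\dd_ie_W,z\rangle=z(W\triangle\{i\},W),\qquad z\in\ell^2(E).
\]
So the elements of $L_{S,U}$ orthogonal to all $\dd_ie_S$ and $\dd_ie_U$ are those that vanish on the edges at $S$ or $U$. Call this subspace $L^0$, and let $z\in L^0$. By \eqref{Pi}, there is $\ga\in\R^\Xi$ with $z=\Phi_p\ga$ on the edges of $G-\{S,U\}$. Since $z$ is divergence-free and vanishes on all other edges,
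\[
\sum_{W'\notin\{S,U\}}\big(\ga(W')p_{W',W}-\ga(W)p_{W,W'}\big)=0\qquad\text{for }W\notin\{S,U\}.
\]
This says that $\ga$ restricts to an invariant signed measure of the continuous-time chain on $G-\{S,U\}$ with jump rates $p_{W,W'}$. The hypercube is 3-connected for $N\ge3$, so this chain is irreducible, and its invariant signed measures form a line. Hence $\dim L^0\le1$.

If $p$ is reversible, that line is spanned by the restriction of $\pi$. As $\Phi_p\pi=0$, we get $L^0=\{0\}$, and the games $e_S,e_U$ suffice. In general, if $L^0$ is spanned by some $z\ne0$, we add the game $e_W$, where $W$ is an endpoint of an edge on which $z\ne0$.

(iii). Write $p=p^\la$, $v_i=H^\la_{\dd_iv}$ and $\rho_i=\dd_iv-\dd v_i$. Since $\sum_i\dd_iv=\dd v$, we have $\sum_iv_i=v$ and $\sum_i\rho_i=0$. For each state $S$, define a linear map $R_S$ from the zero-sum vectors indexed by the neighbors of $S$ to the zero-sum vectors in $\R^N$ by
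\[
(R_Sw)_i=\sum_{U\sim S}w_U\,\rho_i(S,U).
\]
Both spaces have dimension $N-1$. Equation \eqref{poisson} says that $\sum_Up_{S,U}\rho_i(S,U)=0$. Together with \eqref{current} and $V^{p'}_{\dd v_i}=v_i$, this gives, for every process $p'$,
\begin{equation}\label{perturb}
V^{p'}_{\dd_iv}(T)-v_i(T)=V^{p'}_{\rho_i}(T)=\sum_Sg'_T(S)\big(R_S(p'_{S,\cdot}-p_{S,\cdot})\big)_i .
\end{equation}

Suppose first that $R_Sw=0$ for some $S$ and some $w\ne0$. Add $\varepsilon w$ to the row $S$ of $p$, with $\varepsilon>0$ small. For the resulting process $p'$, \eqref{perturb} vanishes. Choose neighbors $U,U'$ of $S$ with $w_U>0>w_{U'}$. They lie on a square $S\to U\to W\to U'\to S$. Under $p$, the products of the transition probabilities around this square in the two directions are equal. Under $p'$, one product is larger and the other is smaller. So $p'$ is irreversible.

Otherwise every $R_S$ is bijective. Fix a nonzero zero-sum vector $c\in\R^N$. For small $\xi\in\R^\Xi$, define a process by $p^\xi_{S,\cdot}=p_{S,\cdot}+\xi_SR_S^{-1}c$. For this process \eqref{perturb} equals $c_i\Psi_T(\xi)$, where
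\[
\Psi_T(\xi)=\sum_Sg_T^\xi(S)\,\xi_S,\qquad T\in\Xi_0 .
\]
The expected visits $g^\xi_T$ are rational in $\xi$, so $\Psi$ is smooth near $0$. We have $\Psi(0)=0$, and the derivative of $\Psi$ at $0$ is the matrix $(g_T(S))$, of rank $|\Xi|-1$. By the implicit function theorem, the zeros of $\Psi$ near $0$ form a curve. Every $\xi\neq0$ on this curve gives a process with the required rewards.

If such a $p^\xi$ were reversible, Theorem \ref{lim} would show that $V^{p^\xi}_{\rho_i}=0$ solves Poisson's equation for $\rho_i$ and the weight of $p^\xi$. Then $0=\sum_Up^\xi_{S,U}\rho_i(S,U)=\xi_Sc_i$ for all $S$ and $i$, which is impossible.
\end{proof}

On a general graph, the same arguments relate the number of contribution measures needed to the maximum degree $\Delta$.

\begin{proposition}\label{degree}
Let $G$ be 2-connected and neither a cycle nor the diamond, and let $p\in\cM(G)$. A generic $2\Delta$-tuple of contribution measures identifies $p$. If $p$ is reversible, no set of at most $\Delta-2$ contribution measures does.
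\end{proposition}

\begin{proof}
Each $L_{S,U}$ has dimension at most $2\Delta$. It is therefore separated by some $2\Delta$-tuple, namely one that spans it, and hence by a generic one. Now apply Lemma \ref{stars} and Theorem \ref{main1}.

Next let $p=p^\la$, and let $f_1,\dots,f_k$ be given with $k\le\Delta-2$. Put $\rho_j=f_j-\dd H^\la_{f_j}$. At a state $S$ of degree $\Delta$, there is a nonzero zero-sum vector $w$ with $\sum_{U\sim S}w_U\rho_j(S,U)=0$ for all $j$. As in \eqref{perturb}, adding a small multiple of $w$ to the row $S$ changes none of the functions $V_{f_j}$.
\end{proof}

\section{Examples with two players, and beyond coalition games}\label{examples}

Both 2-connected exceptions occur among the coalition graphs of \cite{Lim} when there are two players. In the first two examples we order the states as $\es,\{1\},\{1,2\},\{2\}$ and abbreviate them to $\es,1,2,3$. We describe a process by a matrix $m$ in which each row sum equals the corresponding column sum. Normalizing the rows gives $p$, and the row sums are then proportional to $\pi$. Normalizing the column $U$ gives $q_{U,\cdot}$.

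\begin{example}[Two players on the square]\label{square}
For $|s|<\frac12$ let
\[
m=\begin{pmatrix}0&1+s&0&1-s\\1+2s&0&1&0\\0&1+s&0&1-s\\1-2s&0&1&0\end{pmatrix}.
\]
Player $1$ makes the first move with probability $(1+s)/2$, and the process is irreversible if $s\ne0$. The rows $q_{T,\cdot}$ for $T\in\Xi_0$ are uniform on the neighbors of $T$. By \eqref{AB}, the first-entrance probabilities do not depend on $s$, and on a cycle they determine the currents. So every process in this family yields the unweighted component games of \cite{ST}, for every game and at every coalition. By Theorem \ref{main3}, no such family exists for $N\ge3$.
\end{example}

\begin{example}[Two players on the extended graph]\label{diamond}
The graph of \cite[Example 4.2]{Lim} lets several players join or leave at once, so that $S\sim U$ whenever $S\subsetneq U$. For $N\ge3$ it contains the hypercube, and Theorem \ref{main1} shows that the allocation determines the process. For $N=2$ it is the diamond. For $|s|<\frac12$ let
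\[
m=\begin{pmatrix}0&2+s&3&2-s\\1+2s&0&3&0\\5&2+s&0&2-s\\1-2s&0&3&0\end{pmatrix}.
\]
The row and column sums are $7,\,4+2s,\,9,\,4-2s$. The processes are distinct, since $p_{\es,1}=(2+s)/7$. Again the rows $q_{T,\cdot}$, $T\in\Xi_0$, are uniform, and we find
\[
h_1=\big(1,0,\tfrac35,\tfrac45\big),\qquad h_2=\big(1,\tfrac12,0,\tfrac12\big),\qquad h_3=\big(1,\tfrac45,\tfrac35,0\big).
\]
Formula \eqref{linear} gives, for instance,
\[
J_3(\es,1)=\frac{(2+s)-\frac45(1+2s)}{\frac45(4-2s)}=\frac38 .
\]
The full list of currents is
\[
\begin{array}{c|ccccc}
 &(\es,1)&(\es,2)&(\es,3)&(1,2)&(3,2)\\ \hline
J_1&5/8&0&3/8&-3/8&3/8\\
J_2&1/4&1/2&1/4&1/4&1/4\\
J_3&3/8&0&5/8&3/8&-3/8
\end{array}
\]
No entry depends on $s$, so all these processes have the same allocation. In contrast with Example \ref{square}, this allocation is not of Hodge type, by Lemmas \ref{ratio} and \ref{rigid}.
\end{example}

\begin{example}[What a payroll discloses]
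In the revenue problem of \cite{Lim}, the states describe the progress of a project, and employee $j$ is paid $f_j(S,U)$ at each transition. Suppose that the manager publishes each employee's pay schedule and expected total pay $V_{f_j}(T)$ for every target $T$. Let the project graph be a square grid with at least three states per side, so that $\Delta=4$. By Proposition \ref{degree}, the figures for eight employees with generic pay schedules determine every transition probability of the project, whatever the size of the grid. To recover $V^p$ from linearity and its known values on gradients alone would take $|E|-|\Xi|+1$ schedules.
\end{example}

\section{Conclusion}

Lim's theorem realizes the component games as expected path integrals along a reversible process. We have shown that this realization is unique in $\cM(G)$ on every 2-connected graph other than a cycle, and that reversibility is forced on every graph other than a lasso. Among 2-connected graphs, only the cycles and the diamond carry two processes with the same allocation. On the hypercube with at least three players, the rewards in three generic games identify any given process, and two is the exact number for a reversible one.

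We have not determined whether two generic games also suffice for every irreversible process. Nor have we treated chains with one-way transitions, for which the positivity used in Lemmas \ref{rows} and \ref{rigid} can fail.

\end{document}
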